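# Optimal Reinforcement Learning in Slowly Changing Environments: Limit Laws for Risk Aversion and Matching in Two Foraging Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning has been proposed as an explanation of risk aversion that needs no utility function. We examine this proposal for an exactly optimal, risk-neutral forager, adapted to a finite-state world that changes at a small rate $h$. The forager is tested on fixed gambles, subject to a moment condition and with ties excluded. We determine its behavior as $h\to0$ in two scenarios.

In the first, a variable flower competes with a known constant flower. It receives a share $h^{(1/2-H)^++o(1)}$ of the visits, where $H$ is given by a variational formula. If ancestral rewards come from a natural exponential family, added risk never raises $H$. If the world has a single rich state, choice is decided by expected-utility tests whose utilities are minus the cube roots of likelihood ratios.

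In the second, one of $K$ flowers is rich and its identity changes. With ancestral rewards from a natural exponential family, long-run choice ranks gambles whose means exceed a reference reward by their Aumann–Serrano riskiness. If all means fall below the reference, visits follow a matching law.

## 1 Introduction

Bumblebees prefer a flower that always holds a little nectar to a variable flower with the same mean yield (Real, 1991). The traditional account attributes this to a concave utility function. Niv, Joel, Meilijson, and Ruppin (2002) offered another. They evolved the learning rules of simulated bees in a world of changing rewards, and then tested the bees on new gambles. The bees were risk averse and showed probability matching, and the authors concluded that both behaviors follow from (near-)optimal reinforcement learning (RL).

Their theorem does not involve optimality. It concerns a fixed averaging rule, a choice function satisfying a convexity condition, and a constant alternative. The evidence for optimality came from a genetic algorithm, and choice between two variable flowers was left to simulation. This leaves the central question open: **which risk preferences does a learner display if it is in fact optimal for a changing world?**

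Much is known about particular rules. Avoiding an option after a bad outcome preserves a pessimistic estimate of it, which is the "hot stove" effect (March, 1996; Denrell & March, 2001). Denrell (2007) derived long-run choice probabilities for averaging learners with logistic choice. Oyarzun and Sarin (2013) characterized risk-averse updating rules, and Haupt and Narayanan (2024) studied the risk aversion of $\varepsilon$-greedy.

The closest results on optimal learners concern worlds that never change. Denrell (2007) showed that an optimal risk-neutral Bayesian can come to favor a sure option over an uncertain one with the same prior mean. Fan and Glynn (2021) showed that optimized bandit algorithms can suffer polynomial regret when the best arm is more variable than their design assumes. In a changing world the problem is different, since an optimal learner must keep returning to the options it has rejected (Keller & Rady, 1999). Its preferences are set by a balance between rare false alarms and long periods of avoidance, under a policy that generally has no closed form.

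We compute this balance. As in Niv et al. (2002), the bee is adapted to one world and then tested in another. We replace their genetic algorithm with exact optimization over all learning rules. To our knowledge, the resulting choice laws are new.

Several tools are borrowed. Beliefs under a wrong model concentrate on the best-fitting state (Berk, 1966), and powers of likelihood ratios control their excursions (Frick, Iijima, & Ishii, 2023). Our belief recursions are relatives of Shiryaev's (1963) change detector. Square-root exploration rates are familiar from switching bandits (Garivier & Moulines, 2011), and the barrier $H$ is a quasi-potential in the sense of Freidlin and Wentzell (1998). Meilijson (2009) related the Aumann–Serrano index to the drawdowns of a random walk. The main additional ingredient is a bound on the value of information that holds at every belief, including the rare beliefs that determine behavior in the test.

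Section 2 describes the model. Section 3.1 describes how the optimal bee explores. Sections 3.2 and 3.3 treat choice against a constant flower, and Sections 3.4 and 3.5 treat choice among variable flowers. Section 4 discusses the results and their limits. Proofs are in the Appendix.

## 2 The Model

A bee visits one of $K$ flower types on each trial. Its **ancestral world** has a hidden state in a finite set $S$. After each trial the state moves, independently of the bee's choices, according to

$$T=\mathrm{Id}+h\Lambda .$$

Here $\Lambda$ is a fixed generator with positive off-diagonal entries, and $h>0$ is small. In state $s$, flower $i$ yields a reward with finite mean $\mu_{s,i}$ and density $f_{s,i}$ with respect to a measure that does not depend on $s$. The densities are fixed, strictly positive Borel functions on an interval of rewards.

The bee survives each trial with probability $\beta\in[1-h,1)$. **Its fitness is its expected total nectar intake, with no utility function applied.** Let $b$ be its posterior distribution for the current state. A reward $x$ from flower $i$ changes this to $b^x(s)\propto b(s)f_{s,i}(x)$, so that its belief on the next trial is $b^xT$. An *optimal bee* chooses, at every belief, an action that is optimal in the Bellman equation. Ties may be broken by any measurable rule.

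In the **test**, flower $i$ yields independent rewards from a fixed law $P_i$. The bee keeps its inherited rule and starts from any belief of the form $bT$, such as the stationary law of $T$. We assume throughout that every ratio $f_{s,i}/f_{s',i}$ has finite moments of all orders under $P_i$. Following Rothschild and Stiglitz (1970), a law is *riskier* than $P$ if it is obtained from $P$ by adding noise of conditional mean zero.

We study two scenarios.

**The constant-flower scenario.** One flower always yields $\mu_c$. The other has distinct laws $F_s$, with densities $f_s$ and means $\mu_s\ne\mu_c$. The *rich* states $G=\{s:\mu_s>\mu_c\}$ and the *poor* states $B=S\setminus G$ both form nonempty sets.

**The reversal scenario.** Here $S=\{1,\dots,K\}$ with $K\ge2$. In state $s$, flower $s$ has density $f_+$ and every other flower has density $f_-$, with means $\mu_+>\mu_-$. For $K=2$ this is Feldman's (1962) bandit with switching, and a Markov version of the world of Niv et al. (2002).

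We write

$$L=\log(1/h),\qquad \varepsilon=\sqrt{hL}.$$

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $h$, $\beta$, the belief or the tie-breaking rule. All statements are for sufficiently small $h$.

## 3 Results

### 3.1 The Optimal Exploration/Exploitation Tradeoff

We do not need to solve the Bellman equation. The following properties of its solution suffice.

**Proposition 1.**

(a) *In the constant-flower scenario, an optimal bee visits the constant flower only if $b(G)\le C\varepsilon$. It never does so more than $C\varepsilon/h$ times in succession.*

(b) *Fix $\zeta>0$. In the same scenario, it does visit the constant flower if $b(G)\le h^{1/2+\zeta}$ and some poor state has probability at least $1-h^\zeta$.*

(c) *In the reversal scenario, it never visits a flower $k$ with $b(k)<L^{-4}$.*

### 3.2 Emergence of Risk Aversion

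Consider the constant-flower scenario, and let the variable flower have test law $P$. Call $P$ *generic* if a unique state $m$ maximizes the expected log-likelihood, and no two densities $f_s$ agree $P$-almost surely. Put

$$\ell_s(x)=\log\frac{f_s(x)}{f_m(x)},\qquad I(w)=\sup_{\xi\in\mathbb R^S}\big\{\xi\cdot w-\log E_Pe^{\xi\cdot\ell(X)}\big\}.$$

A path $z:[0,\tau]\to\mathbb R^S$ with $z(0)=0$ represents accumulated evidence, with time and log-likelihood measured in units of $L$. An *explanation* of the path consists of states $s_0=m,s_1,\dots,s_k$ and times $0=t_0\le t_1\le\dots\le t_{k+1}=\tau$. Its score is the evidence it collects, less one unit for each change of state:

$$\sum_{j=0}^k\big[z_{s_j}(t_{j+1})-z_{s_j}(t_j)\big]-k .$$

Let $Y_s(z,\tau)$ be the highest score of an explanation ending in $s$. The margin in favor of a poor state is

$$M(z,\tau)=\max_{s\in B}Y_s(z,\tau)-\max_{s\in G}Y_s(z,\tau).$$

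The **barrier** of the gamble is

$$H(P)=\inf\Big\{\int_0^\tau I(\dot z(u))\,du:\ \tau\ge0,\ z\text{ absolutely continuous},\ M(z,\tau)\ge\tfrac12\Big\}.\tag{1}$$

It lies in $[0,\infty]$, equals zero if $m$ is poor, and does not depend on $\Lambda$.

**Theorem 1.** *In the constant-flower scenario, let $P$ be generic. Let $\varphi$ be the expected fraction of the first $t$ trials that an optimal bee spends at the variable flower. As $h\to0$, uniformly in $t\ge1/h$,*

$$\varphi=h^{(1/2-H(P))^++o(1)}.$$

*Thus $\varphi\to0$ if $H(P)<1/2$. Moreover, $\varphi\to1$ if $H(P)>1/2$.*

We say that the bee *rejects* $P$ in the first case and *accepts* it in the second. The theorem already applies at $t=1/h$, which is within the bee's expected lifetime.

Suppose now that the ancestral laws belong to a *natural exponential family*, so that $f_s(x)=\exp(\theta_sx-\psi(\theta_s))$ for $x\in\mathbb R$. Examples are the Bernoulli laws, the Poisson laws, and the Gaussian laws with a common variance. A test is then generic whenever its mean avoids a certain finite set. Let $x_0$ be the reward at which the lowest rich state and the highest poor state have equal densities.

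**Corollary 1.** *In every such world, the following hold for generic tests.*

(a) *If $P'$ is riskier than $P$, then $H(P')\le H(P)$. In particular, $H(P)<1/2$ implies that both are rejected.*

(b) *A sure reward $x>x_0$ at the variable flower is accepted. For every bounded, nonconstant $Z$ of mean zero, the gamble $x+Z$ is rejected when $x>x_0$ is close enough to $x_0$.*

**The optimal bee therefore charges a strictly positive premium for every such risk, and the premium does not vanish as the world becomes more stable.**

### 3.3 Emergence of a Utility Function

The barrier can often be evaluated exactly. The next result needs no exponential family.

**Corollary 2 (cube-root law).** *In the constant-flower scenario, suppose that $g$ is the only rich state, and define*

$$u_s(x)=-\big(f_s(x)/f_g(x)\big)^{1/3},\qquad s\in B.$$

*A generic gamble is accepted if $E_Pu_s(X)>-1$ for every poor $s$. It is rejected if $E_Pu_s(X)<-1$ for some poor $s$.*

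For example, let there be two Gaussian states with means $\mu_c\pm\Delta/2$ and variance $\sigma_0^2$. Apart from ties, the bee then chooses between the gamble and the sure reward $\mu_c$ exactly as an expected-utility maximizer with

$$u(x)=-\exp\Big(-\frac{\Delta}{3\sigma_0^2}\,x\Big).$$

The exponent $1/3$ has an intuitive explanation. While the bee trusts the flower, the odds against it are of order $h$. The bee leaves when these odds reach about $h^{-1/2}$. Such a rise occurs once in about $h^{-3\kappa/2}$ visits, where $\kappa>0$ solves $E_P(f_s/f_g)^\kappa=1$. The bee then stays away for about $h^{-1/2}$ trials. The two durations balance at $\kappa=1/3$.

With several rich states, even a large advantage in mean may fail to compensate for risk.

**Corollary 3 (threefold-variance law).** *In the constant-flower scenario, let $F_s=N(\mu_s,\sigma_0^2)$ and $P=N(\mu_m,\sigma^2)$, with $m$ rich and $\sigma>0$. Suppose that some poor state $s$ satisfies $\mu_g-\mu_s\ge(\mu_m-\mu_s)/\sqrt3$ for all rich $g$. Then*

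$$H(P)=\frac{3\sigma_0^2}{2\sigma^2}.$$

*The gamble is accepted if $\sigma^2<3\sigma_0^2$ and rejected if $\sigma^2>3\sigma_0^2$.*

The condition on $s$ holds if $m$ is the lowest rich state. It also holds for every rich $m$ if the world has a sufficiently poor state.

### 3.4 Choice among Variable Flowers

We turn to the reversal scenario, in which all the test flowers may be variable. Let $y=\log(f_+/f_-)$. For $X_i\sim P_i$ define

$$d_i=E\,y(X_i),\qquad \kappa_i=\sup\{\lambda\ge0:Ee^{-\lambda y(X_i)}\le1\}.$$

We assume that $d_i\ne0$. Flower $i$ is *favorable* if $d_i>0$, in which case $\kappa_i\in(0,\infty]$. Otherwise it is *unfavorable*, and $\kappa_i=0$. For each $h$, let $(\varphi_1,\dots,\varphi_K)$ be any limit point, as $t\to\infty$, of the expected shares of the first $t$ trials.

**Theorem 2.** *In the reversal scenario, suppose that all $d_i\ne0$ and that some flower is favorable. If all $\kappa_i$ are finite, then as $h\to0$,*

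$$\varphi_i=h^{\max_j\kappa_j-\kappa_i+o(1)}.$$

*If exactly one $\kappa_j$ is infinite, every other flower has a share smaller than any power of $h$.*

Thus each gamble has an index that does not depend on the other flowers offered. A flower with the strictly highest index receives almost all visits.

In a natural exponential family, $y(x)=\theta(x-x_0)$ for some $\theta>0$ and a reference reward $x_0$. For a gamble $Z$ with positive mean and possible losses, Aumann and Serrano (2008) define its riskiness $\mathcal R(Z)>0$ by $Ee^{-Z/\mathcal R(Z)}=1$. For favorable flowers that can yield less than $x_0$, therefore,

$$\kappa_i=\frac1{\theta\,\mathcal R(X_i-x_0)}.$$

**Among such flowers, the optimal bee selects the one of least Aumann–Serrano riskiness.**

**Corollary 4.** *Consider the reversal scenario with $K=2$.*

(a) *Let $y(x)=\theta(x-x_0)$. Suppose that $P_2\ne P_1$ is riskier than $P_1$, that their common mean exceeds $x_0$, and that $P_2$ has mass below $x_0$. Then $\varphi_2\to0$.*

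(b) *For general $y$, the index $\kappa$ is nonincreasing in riskiness if and only if $y$ is concave. If $y$ is not concave, there is a test in which the riskier flower's share tends to one.*

Part (a) covers, for the optimal bee, the case of two variable flowers that lay outside the analysis of Niv et al. (2002). For Gaussian ancestral rewards with a common variance, the ranking does not depend on that variance. It therefore holds however little risk the ancestors faced, in line with their observation of risk aversion after riskless evolution.

### 3.5 Emergence of Matching

When every flower is disappointing, the bee keeps moving among them.

**Theorem 3.** *In the reversal scenario, if $d_i<0$ for all $i$, then as $h\to0$,*

$$\varphi_i\to\frac{|d_i|^{-1}}{\sum_j|d_j|^{-1}}.$$

In a natural exponential family, visits are inversely proportional to the shortfalls $x_0-EX_i$, and risk has no effect. Suppose that two flowers yield one unit with distinct positive probabilities $p_1,p_2<x_0$, and nothing otherwise. Then

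$$\frac{\varphi_1}{\varphi_2}\to\frac{x_0-p_2}{x_0-p_1}.$$

This is exact probability matching if $p_1+p_2=x_0$. It is undermatching if the sum is smaller, and overmatching if the sum is larger.

## 4 Discussion

The results support the proposal that optimal learning in a changing world can produce risk aversion. We assumed no learning rate, choice function or memory limit. The bee discounts old evidence because the world may have changed, and it seldom checks a rejected flower because checking is costly. Together these properties make a run of bad luck more consequential than a run of good luck.

The results also qualify the proposal in three ways.

First, learning and utility need not be competing explanations. In the Gaussian example following Corollary 2, limiting choices cannot distinguish the optimal learner from an expected-utility maximizer. The learning account does make a further prediction, since it fixes the coefficient of risk aversion from the statistics of the ancestral world.

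Second, the aversion in Theorem 1 is to unfamiliar risk. If the test law is itself the ancestral law of a rich state, then $H\ge3/2$ by Lemma 4 below, and the gamble is accepted whatever its variance. Gambles are penalized when their fluctuations resemble a change of state.

Third, risk aversion and matching occupy different regimes. Take Gaussian ancestral rewards with a common variance and the means used by Niv et al. (2002), namely $0.7$ and $0.2$, so that $x_0=0.45$. The optimal bee prefers a sure $0.5$ to an even chance of $0$ or $1$, as their bees did. With reward probabilities $0.8$ and $0.4$, however, it selects the better flower almost exclusively. The matching observed in that test is therefore not a consequence of optimality in this model as $h\to0$.

Our conclusions are asymptotic, and logarithmic factors may matter at moderate $h$. They concern exactly optimal rules, and we make no claim about all nearly optimal ones. We have not treated continuous state spaces, several independently changing flowers, or the limiting shares at exact thresholds. A perfectly riskless ancestral world is also excluded, because Bayes' rule would not determine the response to a new reward.

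## APPENDIX: Mathematical Analysis

### A.1 The value of information

The argument in this section applies to both scenarios. Let $r(s,i)=\max_j\mu_{s,j}-\mu_{s,i}$ be the regret of a visit, and let $r(b,i)$ be its mean under $b$. Choices do not affect the state, so maximizing nectar is equivalent to minimizing discounted regret.

Let $\alpha^\pi(s)$ be the expected discounted regret of a policy $\pi$ from initial state $s$. Put

$$V(b)=\min_\pi\langle b,\alpha^\pi\rangle,\quad v(s)=V(\delta_s),\quad U(b)=V(b)-\langle b,v\rangle,\quad D^\pi=\alpha^\pi-v .$$

Then $D^\pi\ge0$, and $U$ is concave and nonnegative. Let $\pi_b$ be the optimal bee started with belief $b$. Write $D_b=D^{\pi_b}$ and $D^*=\sup_{b,s}D_b(s)$, which is finite because $\beta<1$. We have

$$U(b)=\langle b,D_b\rangle\le\langle b,D^\pi\rangle\ \text{ for every }\pi,\qquad D_{\delta_s}(s)=0.\tag{2}$$

Set $\gamma=v-\beta Tv$. The Bellman equation at $\delta_s$ reads $v(s)=\beta V(\delta_sT)$, so $\gamma(s)=\beta U(\delta_sT)$. Applying (2) with $\pi=\pi_{\delta_s}$ gives $0\le\gamma\le ChD^*$.

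For a bounded stopping time $N$, with continuation policy $\pi'$, the Markov property gives

$$D^\pi(s)=E_s\Big[\sum_{t<N}\beta^t\big(r(s_t,a_t)-\gamma(s_t)\big)+\beta^ND^{\pi'}(s_N)\Big].\tag{3}$$

Let $E_s^\circ$ denote expectation when the true state is frozen at $s$ while the bee updates as usual. Taking $N=1$ in (3), and then iterating the resulting inequality, yields

$$D_b(s)\le E_s^\circ\Big[\sum_{t<N}r(s,a_t)+ChD^*N+D_{b_N}(s)\Big].\tag{4}$$

We shall also use the elementary bounds

$$(1-Ch)b(s)+ch\le(bT)(s)\le b(s)+Ch.\tag{5}$$

In particular, every belief during the test has all entries at least $ch$.

**Lemma 1.** *We have $U\le CL$, $D^*\le C\varepsilon/h$ and $\gamma\le C\varepsilon$. If flower $i$ is optimal at $b$, and $X$ has the bee's predictive law for that flower, then*

$$r(b,i)\le U(b)-EU(b^X)+C\varepsilon.\tag{6}$$

**Proof.** Define a *survey* as follows: visit each flower $\lceil CL\rceil$ times, compute the maximum-likelihood state $\hat s$, and then follow $\pi_{\delta_{\hat s}}$. Distinct laws have Hellinger affinity below one. Hence, for $C$ large, the estimate is wrong with probability at most $h$ when the state is frozen. The state changes during the survey with probability at most $CLh$. By (2) and (3),

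$$U^*:=\sup_bU(b)\le CL(1+hD^*).\tag{7}$$

Under $E_s^\circ$, a Bayes update preserves the mean of $1/b(s)$. The function $x\mapsto x/(1-Ch+chx)$ is concave. So (5) and Jensen's inequality show that $e_t=1/E_s^\circ[1/b_t(s)]$ satisfies

$$e_1\ge ch,\qquad e_{t+1}\ge(1-Ch)e_t+ch.$$

Thus $e_t\ge cht$ for $1\le t\le1/h$.

By (2), $D_{b_t}(s)\le U^*/b_t(s)$. Use (4) with $N=\lceil\varepsilon/h\rceil$, then (7) and $\varepsilon^2=hL$:

$$D^*\le CN+ChND^*+\frac{CU^*}{hN}\le\frac{C\varepsilon}h+C\varepsilon D^*.$$

Since $D^*$ is finite and $\varepsilon\to0$, it follows that $D^*\le C\varepsilon/h$. The bounds on $U$ and $\gamma$ follow.

Finally, $Eb^X=b$, so for an optimal flower the Bellman equation becomes

$$U(b)=r(b,i)-\langle b,\gamma\rangle+\beta EU(b^XT).$$

The belief $b^XT$ is a mixture giving weight $1-Ch$ to $b^X$. Concavity and $0\le U\le CL$ give $\beta U(b^XT)\ge U(b^X)-ChL$. This proves (6). ∎

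For a reference state $m$ and $\lambda\in(0,1]$, define

$$\Phi(b)=\sum_{s\ne m}\big(b(s)/b(m)\big)^\lambda .$$

If $R=(1-b(m))/b(m)$ denotes the odds against $m$, then $R^\lambda\le\Phi$.

**Lemma 2.** *For $1\le q\le C\varepsilon/h$,*

$$\Phi(bT^q)\le\Phi(b)+C(qh)^\lambda\big(1+\Phi(b)\big).$$

**Proof.** We have $(bT^q)(s)\le b(s)+Cqh$ and $(bT^q)(m)\ge(1-Cqh)b(m)$. Each ratio $b(s)/b(m)$ therefore rises by at most $Cqh(1+R)$. Now use the subadditivity of $x\mapsto x^\lambda$. ∎

### A.2 Proof of Proposition 1

**(a)** The constant flower gives no information, and its regret is at least $c\,b(G)$. So (6) gives $b(G)\le C\varepsilon$. After $q\le1/h$ successive visits to it, (5) gives $b(G)\ge chq$. This bounds the length of the run by $C\varepsilon/h$.

**(b)** We first show that

$$D_b(s)\le CL^2\quad\text{for all beliefs }b\text{ and all poor }s.\tag{8}$$

Freeze the state at $s$, and define $\Phi$ with reference $s$ and $\lambda=1/2$. After the first trial, $\Phi\le Ch^{-1/2}$. An observation of the variable flower multiplies the mean of each term by a Hellinger affinity. By (a) and Lemma 2, the values at successive visits to that flower satisfy

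$$E[\Phi_{n+1}\mid\text{past}]\le\rho\Phi_n+C\varepsilon^{1/2}$$

for a constant $\rho<1$. After $\lceil CL\rceil$ such visits, at a time $N\le CL\varepsilon/h$, we have $E\Phi\le C\varepsilon^{1/2}$. Moreover,

$$D_{b_N}(s)\le\min\{CL(1+R),D^*\}\le CL+C(LD^*)^{1/2}\Phi,$$

and the right side has mean at most $CL$. In state $s$ only visits to the variable flower incur regret. Hence (4) bounds $D_b(s)$ by $CL+C\varepsilon\cdot L\varepsilon/h\le CL^2$, which proves (8).

Now let $b$ satisfy the hypotheses of (b), with dominant poor state $s$. By (2), (8) and Lemma 1,

$$U(b)\le\langle b,D_{\delta_s}\rangle\le CL^2h^\zeta+C(\varepsilon/h)h^{1/2+\zeta}=o(1).$$

The regret of the variable flower at $b$ is at least $c$. By (6), that flower is not optimal.

**(c)** Let $p=b(k)<L^{-4}$, let $b^\circ$ be $b$ conditioned on the state not being $k$, and put $n=\lceil L^3\rceil$. Consider the following policy. Follow $\pi_{b^\circ}$ for $n$ trials. If some flower $j$ was visited more than $n/2$ times, and its first $\lceil n/2\rceil$ values of $y$ have a positive sum, continue with $\pi_{\delta_j}$. Otherwise perform a survey.

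With the state frozen, the probability that any such sum has the wrong sign is at most $Ke^{-cn}\le h$. From every initial state, the policy therefore passes to an incorrect point belief with probability at most $Cnh$. This contributes at most $CnhD^*\le Cn\varepsilon$ to (3).

Suppose that the initial state has law $b^\circ$. By (3) for $\pi_{b^\circ}$, the expected discounted regret of the first $n$ trials is at most $U(b^\circ)+Cn\varepsilon\le CL$. Markov's inequality bounds the probability of at least $n/2$ visits to poor flowers by $CL/n$. A survey is thus needed with probability at most $CL/n$.

If the initial state is $k$, the regret before passing to a point belief is at most $Cn$. Combining the two cases in (2) gives

$$U(b)\le(1-p)U(b^\circ)+C\big(n\varepsilon+L^2/n+pn\big)=(1-p)U(b^\circ)+o(1).$$

After a visit to $k$, the belief $b^X$ is a mixture of $b^\circ$ and $\delta_k$, with mean weight $1-p$ on $b^\circ$. Hence $EU(b^X)\ge(1-p)U(b^\circ)$. If $k$ were optimal, (6) would give $(1-p)(\mu_+-\mu_-)=o(1)$, a contradiction. ∎

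### A.3 Proof of Theorem 1

Call a visit to the variable flower a *sample*. Let $b_n$ be the belief just before the $n$th sample, and let $X_n$ be its reward. Then

$$b_{n+1}=b_n^{X_n}T^{q_n},\qquad 1\le q_n\le W:=C\varepsilon/h.$$

The gap $q_n$ is a *pause* if $q_n>1$. Let $N$ be the number of samples in the first $t$ trials. The bound on the gaps already gives $\varphi\ge h^{1/2+o(1)}$.

Since $E\ell_s<0$ for $s\ne m$, we can fix $\lambda\in(0,1]$ with $Ee^{\lambda\ell_s}<1$ for all these $s$. Define $\Phi$ using this $\lambda$ and the reference state $m$. Always $\Phi(b_n)\le Ch^{-\lambda}$.

**Return to typical beliefs.** Suppose that $m$ is rich. By Proposition 1(a), a pause requires $b_n^{X_n}(m)\le C\varepsilon$, and hence $\Phi(b_n^{X_n})\ge1$. With or without a pause, Lemma 2 therefore gives

$$\Phi(b_{n+1})\le(1+C\varepsilon^\lambda)\Phi(b_n^{X_n})+Ch^\lambda.$$

Thus $E[\Phi(b_{n+1})\mid b_n]\le\rho\Phi(b_n)+C_1h^\lambda$ for a constant $\rho<1$. Define

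$$\mathcal A=\{b:\Phi(b)\le2C_1h^\lambda/(1-\rho)\}.$$

Outside $\mathcal A$, the mean of $\Phi$ contracts by the factor $\rho'=(1+\rho)/2$. Let $\nu\ge1$ be the number of samples until $b_n$ next lies in $\mathcal A$. From any starting belief, $\Pr(\nu>n)\le Ch^{-2\lambda}\rho'^{\,n}$. We may therefore fix $\tau_0$ so that

$$E\nu\le CL,\qquad E[\nu;\ \nu>\tau_0L]\le h.\tag{9}$$

**Beliefs on the logarithmic scale.** Start from a belief in $\mathcal A$, so that $ch\le b(s)\le Ch$ for $s\ne m$. Let $\tilde b_n$ be the belief that results from $n$ consecutive samples without pauses. Put

$$z^h(u)=L^{-1}\sum_{j\le uL}\ell(X_j).$$

We use Mogulskii's theorem (Dembo & Zeitouni, 1998, Section 5.1). Since $\ell(X)$ has an everywhere finite moment generating function, $z^h$ satisfies a large deviation principle on each bounded interval, in the uniform norm, with speed $L$. The rate is $J(z)=\int I(\dot z)$ for absolutely continuous paths starting at zero, and is infinite otherwise. Its level sets are compact.

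**Lemma 3.** *Suppose that $z^h\to z$ uniformly on a bounded interval, where $z$ is continuous. Then, uniformly for $n/L$ in that interval,*

$$L^{-1}\log\frac{\tilde b_n(s)}{\tilde b_n(s')}=Y_s(z,n/L)-Y_{s'}(z,n/L)+o(1).$$

*The scores $Y_s(z,\tau)$ are attained and are continuous in $\tau$.*

**Proof.** Up to normalization, $\tilde b_n(s)$ is a sum of prior weight times likelihood over state sequences ending in $s$. Count an initial state other than $m$ as one change. A sequence with $k$ changes has prior weight between $(ch)^k/2$ and $(Ch)^k$, and there are at most $(CL)^k$ such sequences.

Bound the sum below by its largest term. Bound it above by writing $(CLh)^k=2^{-k}(2CLh)^k$ and summing over $k$. Up to $o(1)$, the logarithm of the sum divided by $L$ then lies between two best scores for $z^h$, each with a penalty of $1+o(1)$ per change.

Choose $\omega>0$ so that every coordinate of $z$ oscillates by less than $1/8$ on intervals of length $\omega$. For small $h$, the corresponding oscillation of $z^h$ is less than $1/4$. If two successive changes lie within $\omega$ of each other, extend the preceding state over the segment between them. This loses less than $1/2$ and saves a penalty.

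Hence only explanations with a bounded number of changes matter. Their scores converge uniformly and depend continuously on the change times, which proves all the claims. ∎

In particular, $\tilde b_n(G)/\tilde b_n(B)=h^{M(z,n/L)+o(1)}$.

**Lower bound on $\varphi$.** We may assume that $H>0$, so that $m$ is rich. Fix $0<a<a'<\min(H,1)$.

We claim that, for small $h$, no path in a sufficiently small fixed neighborhood of $\{J\le a'\}$ produces a pause within $\tau_0L$ samples from $\mathcal A$. Otherwise compactness gives a sequence $z^h\to z$ with $J(z)\le a'$, whose first pauses occur at scaled times converging to some $\tau$. Proposition 1(a) and Lemma 3 then give $M(z,\tau)\ge1/2$, which contradicts $a'<H$. By Mogulskii's theorem, such a pause has probability at most $h^a$.

Together with (9), this bounds the expected number of pauses in one excursion from $\mathcal A$ by $CLh^a$. The expected number before the first entrance to $\mathcal A$ is at most $CL$. At most $N$ excursions begin in the first $t$ trials, and whether one begins is determined before its rewards are drawn. Therefore

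$$t-EN\le CLW\,(1+h^aEN).$$

For $t\ge1/h$ this gives

$$\varphi\ge\frac{1-CL\varepsilon}{1+CLWh^a}.$$

If $H>1/2$, choose $a>1/2$ to obtain $\varphi\to1$. Otherwise let $a\uparrow H$ to obtain $\varphi\ge h^{1/2-H+o(1)}$.

**Upper bound on $\varphi$.** We may assume that $H<1/2$. Fix $\eta\in(0,1/2)$, and call a gap *long* if it is at least $h^{-1/2+\eta}$. We prove the following claim.

*From any belief at a sample, a long gap follows one of the next $\lceil CL\rceil$ samples with probability at least $h^{H+\eta}$.*

First suppose that $m$ is poor, so that $H=0$. By Lemma 2, after $n=\lceil CL\rceil$ samples,

$$E[\Phi(b_{n+1});\ \text{no long gap}]\le Ch^{(1/2+\eta)\lambda}.$$

Proposition 1(b), with $\zeta=\eta/2$, shows that every belief at which the bee samples has $1-b(m)>h^{1/2+\eta/2}$. Hence $\Phi(b_{n+1})>h^{(1/2+\eta/2)\lambda}$. The probability of no long gap is therefore at most $Ch^{\eta\lambda/2}$, which proves the claim in this case.

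Now suppose that $m$ is rich. By (9), it suffices to start in $\mathcal A$ and obtain probability at least $2h^{H+\eta}$. Choose a path in (1) of cost less than $H+\eta/4$, and stop it at the first time $\tau$ at which its margin is $1/2$. We shall modify its end so that Proposition 1(b) applies.

A best explanation at time $\tau$ ends in a poor state $s$, and has a last change at some time $t_k$. Replacing its final state by a rich state $g$ lowers its score by at least $1/2$. Thus $t_k<\tau$, and the mean velocity $w$ on $[t_k,\tau]$ satisfies $w_s>w_g$ for every rich $g$. By convexity, $I(w)<\infty$.

The set $\{I<\infty\}$ is convex and contains all gradients of $\xi\mapsto\log Ee^{\xi\cdot\ell}$. By genericity, it lies in no hyperplane $\{w_{s'}=w_{s''}\}$. We may therefore perturb $w$ within this set so that its coordinates are distinct, while keeping $w_s>w_g$ for all rich $g$.

Choose $\delta>0$ such that $\delta I(w)<\eta/4$, $\delta\|w\|_\infty<\eta/7$, and the vector $Y(z,\tau)+\delta w$ has distinct coordinates. Its unique largest coordinate is poor, and exceeds every rich coordinate by more than $1/2$. By continuity, the same is true of $Y(z,\tau')+\delta w$ for some $\tau'<\tau$.

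Let $\bar z$ follow $z$ until time $\tau'$ and then move with velocity $w$ for time $\delta$. Its cost is less than $H+\eta/2$. By Mogulskii's theorem, it remains to show that every path in some fixed neighborhood of $\bar z$ produces a long gap for small $h$.

If not, take a sequence $z^h\to\bar z$ with no long gap. The margin is bounded away from $1/2$ on $[0,\tau']$. So Lemma 3 and Proposition 1(a) exclude pauses there, and the scaled log-belief at $\tau'$ converges to $Y(z,\tau')$ up to an additive constant.

Expand the remaining updates as a sum over sequences of states at the sampling times. Each gap has off-diagonal transition probabilities at most $Ch^{1/2+\eta}$. Each constant stretch has likelihood between $h^{\eta/7}$ and $h^{-\eta/7}$. Relative to the constant sequences, those containing a change therefore have total weight at most

$$Ch^{-\eta/7}\sum_{k\ge1}\big(CLh^{1/2+\eta}\big)^kh^{-(k+1)\eta/7}\le h^{1/2+\eta/2}.$$

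The constant sequences have scaled log-weights converging to $Y(z,\tau')+\delta w$, up to an additive constant. Consequently the belief at the next sample satisfies the hypotheses of Proposition 1(b) for some fixed $\zeta>0$. The bee does not sample at such a belief. This contradiction proves the claim.

Finally, divide the samples into blocks of length $\lceil CL\rceil$. Given the past, each block contains a long gap with probability at least $h^{H+\eta}$. Among the blocks begun in the first $t$ trials, at most $th^{1/2-\eta}+1$ contain one. Hence

$$EN\le CLh^{-H-\eta}\big(th^{1/2-\eta}+1\big).$$

Since $\eta$ is arbitrary, the theorem follows. ∎

### A.4 Evaluation of the barrier

Suppose that $m$ is rich. For $s\ne m$, let $\lambda_s=\sup\{\lambda\ge0:Ee^{\lambda\ell_s}\le1\}\in(0,\infty]$.

**Lemma 4.** *We have $H\ge\frac32\min_{s\ne m}\lambda_s$. Conversely, let $s$ be poor with $\lambda_s<\infty$, and put $w=E[\ell\,e^{\lambda_s\ell_s}]$. If $w_g\le\frac23w_s$ for every rich $g$, then $H\le\frac32\lambda_s$.*

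**Proof.** For finite $\lambda$ with $0\le\lambda\le\min_s\lambda_s$, we have $I(w)\ge\lambda w_s$ for all $w$ and $s$. The cost of a path is thus at least $\lambda$ times the evidence collected by any explanation. A path of finite cost has $z_m=0$, so $Y_m\ge0$. If its margin is at least $1/2$, some explanation with at least one change scores at least $1/2$. That explanation collects evidence at least $3/2$, which proves the lower bound.

For the upper bound, $Ee^{\lambda_s\ell_s}=1$ gives $I(w)=\lambda_sw_s$, and strict convexity gives $w_s>0$. Follow the straight path with velocity $w$ until $z_s=3/2$, at cost $3\lambda_s/2$. At the endpoint every rich coordinate is at most $1$, so the largest coordinate $z^*\ge3/2$ is poor. The best poor score is $z^*-1$, and every rich score is at most $\max(0,z^*-2)$. The margin is therefore at least $1/2$. ∎

**Proof of Corollary 1.** (a) The vector $\ell(x)$ is affine in $x$, and $m$ depends only on the mean. Each function $e^{\xi\cdot\ell(x)}$ is convex. Hence $I_{P'}\le I_P$, and (1) gives the result.

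(b) The function $\theta\mapsto\theta x-\psi(\theta)$ is strictly concave, and means increase with $\theta$. So $m$ is rich when $x>x_0$, and it is the lowest rich state when $x$ is also close to $x_0$. For a sure reward all the $\lambda_s$ are infinite, so $H=\infty$.

For $x+Z$, let $s$ be the highest poor state. Then $\ell_s=-(\theta_m-\theta_s)(x+Z-x_0)$. Since $Ee^{-\lambda Z}>1$ for all $\lambda>0$, we have $\lambda_s\to0$ as $x\downarrow x_0$. The vector $w$ of Lemma 4 equals $\ell(x')$ for some $x'$, and $w_s>0$ implies $x'<x_0$. Concavity then gives $w_g\le0$ for all rich $g$. Thus $H\le3\lambda_s/2\to0$. ∎

**Proof of Corollary 2.** If $m$ is poor, then $H=0$, and Jensen's inequality gives $E_Pu_m<-1$. If $m=g$, then $w_g=0$ in Lemma 4, so $H=\frac32\min_s\lambda_s$. Now $E_Pu_s>-1$ implies $\lambda_s>1/3$, while $E_Pu_s<-1$ implies $\lambda_s<1/3$. Apply Theorem 1. ∎

**Proof of Corollary 3.** The Gaussian moment generating function gives $\lambda_s=\sigma_0^2/\sigma^2$ for all $s\ne m$. Tilting by $e^{\lambda_s\ell_s}$ moves the mean of $X$ to $\mu_s$. Hence

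$$w_s=\frac{(\mu_m-\mu_s)^2}{2\sigma_0^2},\qquad w_g=w_s-\frac{(\mu_g-\mu_s)^2}{2\sigma_0^2}.$$

The hypothesis says that $w_g\le\frac23w_s$ for all rich $g$, so the two bounds of Lemma 4 agree. ∎

### A.5 The reversal scenario

A reward $x$ from flower $i$ multiplies the weight of state $i$ by $e^{y(x)}$. The only property of the policy that we use is Proposition 1(c).

**Proof of Theorem 2.** Assume first that all $\kappa_i$ are finite, so that every $y(X_i)$ is negative with positive probability. For each favorable $j$, fix $\chi_j\in(0,\kappa_j)$. A *long run* at $j$ is a maximal run of at least $h^{-\chi_j}$ successive visits to $j$. For unfavorable $j$, put $\chi_j=0$. We bound from below the probabilities of four transitions.

*Step 1: reaching a plausible flower.* Suppose that $b(j)\ge cL^{-4}$. Then with probability at least $L^{-C}$, flower $j$ is visited within $O(\log L)$ trials. If $j$ is favorable, we may also require that the odds against $j$ fall to at most $L^{-5}$.

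To see this, fix a small $d>0$. Require, for $n=\lceil C\log L\rceil$ trials, that each visit to $k\ne j$ give $y\le-d$, and that each visit to a favorable $j$ give $y\ge d$. If $j$ is unfavorable, stop at the first visit to it. This event has probability at least $c^n\ge L^{-C}$.

On this event, observations never increase a ratio $b(k)/b(j)$, and each transition adds at most $ChL^4$ to it. After $n_k$ visits to $k$ and $n_j$ visits to $j$,

$$b(k)/b(j)\le CL^4e^{-d(n_k+n_j)}+CnhL^4.$$

By Proposition 1(c), each $k\ne j$ receives at most $C'\log L$ visits, where $C'$ does not depend on the constant in $n$. Taking that constant large proves both assertions.

*Step 2: staying.* Let $j$ be favorable, and suppose that the odds $R$ against it are at most $L^{-5}$. Then with probability at least $1/2$, the next $\lceil h^{-\chi_j}\rceil$ visits are all to $j$, and $R\le Ch$ after $\lceil CL\rceil$ of them.

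Indeed, while $R<L^{-4}$ only $j$ is visited, and (5) gives

$$R_{t+1}\le(1+Ch)e^{-y(X_{t+1})}R_t+Ch.$$

Write the solution of the corresponding equality as $R_0\Pi_t+Z_t$, where $\Pi_t$ is the product of the multipliers. Fix $\lambda\in(\chi_j,\kappa_j)$. The $\lambda$th moment of each multiplier is at most a constant $\rho<1$. So $\Pi_t^\lambda$ is a supermartingale with mean at most $\rho^t$. Also $EZ_t^\lambda\le Ch^\lambda$, by subadditivity if $\lambda\le1$ and by Minkowski's inequality otherwise.

The maximal inequality and a union bound show that $R_0\Pi_t+Z_t$ reaches $L^{-4}$ by time $\lceil h^{-\chi_j}\rceil$ with probability at most

$$CL^{-\lambda}+CL^{4\lambda}h^{\lambda-\chi_j}=o(1).$$

At time $\lceil CL\rceil$, Markov's inequality gives $R_0\Pi_t+Z_t\le Ch$ with probability at least $3/4$, for $C$ large.

*Step 3: leaving.* Let $i$ be favorable, with odds $R\le Ch$ against it. Then with probability at least $h^{\kappa_i+o(1)}$, within $O(L)$ trials every $k\ne i$ has $b(k)\ge cL^{-4}$.

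The measure $e^{-\kappa_iy}P_i$ is a probability law under which $y$ has a negative mean $-d'$. Fix $\eta\in(0,1)$ and put $n=\lceil(1+\eta)L/d'\rceil$. Under this law, the sum of $n$ values of $y$ lies in $[-(1+2\eta)L,-L]$ with probability tending to one. Under $P_i$, the same event has probability at least $\frac12h^{\kappa_i(1+2\eta)}$.

Initially $R\ge ch$. Until $R$ reaches $L^{-4}$, only $i$ is visited. Each such trial either multiplies $R$ by at least $(1-Ch)e^{-y}$ or takes it above $1/2$. On the event just described, $R$ therefore reaches $L^{-4}$ within $n$ trials.

Each share $b(k)/(1-b(i))$ is initially at least $c$. Observations of $i$ leave these shares unchanged. By (5), a transition takes a share $x$ to at least $\min\{(1-Ch)x,c\}$. The shares thus remain bounded below, which proves the assertion.

*Step 4: leaving the unfavorable flowers.* From any belief, a favorable flower is visited within $\lceil L^6\rceil$ trials with probability at least $1/2$.

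Choose $\lambda\in(0,1]$ with $Ee^{\lambda y(X_i)}<1$ for all unfavorable $i$, and define $\Phi$ with reference state $k$. If an unfavorable $i\ne k$ is visited, Proposition 1(c) shows that its term in $\Phi$ is at least $L^{-4}(1+\Phi)/K$. By Lemma 2,

$$E[1+\Phi_{t+1}\mid\text{past}]\le(1-cL^{-4})(1+\Phi_t).\tag{10}$$

Take $k$ favorable. Since $1\le1+\Phi\le C/h$, the probability of $\lceil L^6\rceil$ successive unfavorable visits is at most $Ch^{-1}e^{-cL^2}=o(1)$.

*Counting visits.* Suppose that, given the past, each visit to $i$ is followed within $n$ trials by an event of some kind with probability at least $p$. Each such event is counted for at most $n$ visits, so the long-run expected frequency of these events is at least $p\varphi_i/n$. Note also that long runs at $k$ begin with frequency at most $\varphi_kh^{\chi_k}$.

Start at a visit to a favorable $i$, and let $k\ne i$. Apply Steps 1, 2 and 3 to $i$, and then Step 1 to $k$. If $k$ is favorable, apply Step 2 to it as well. With probability at least $h^{\kappa_i+o(1)}$, within $O(L)$ trials flower $k$ is visited and, if it is favorable, a long run begins there. Hence

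$$\varphi_kh^{\chi_k}\ge\varphi_ih^{\kappa_i+o(1)}.\tag{11}$$

Starting at a visit to an unfavorable $i$, Steps 4, 1 and 2 give in the same way

$$\sum_{j\text{ favorable}}\varphi_jh^{\chi_j}\ge\varphi_ih^{o(1)}.\tag{12}$$

Let $\chi_j\uparrow\kappa_j$. By (11) and (12), all the numbers $\varphi_ih^{\kappa_i}$ agree up to factors $h^{o(1)}$. Since $\sum_i\varphi_i=1$, the stated formula follows.

Finally, suppose that only $\kappa_j$ is infinite. Steps 2 and 4 are unchanged, as are Step 1 with target $j$ and Step 3 for $i\ne j$. When applying Step 1 with another target, stop if $j$ is visited, and make $j$ the target. From a visit to any $i\ne j$, a long run at $j$ then begins within $O(L^6)$ trials with probability at least $h^{C}$, where $C$ does not depend on $\chi_j$. Hence $\varphi_i\le h^{\chi_j-C-1}$, and $\chi_j$ is arbitrary. ∎

**Proof of Corollary 4.** (a) Here $0<\kappa_2<\infty$. The strict conditional Jensen inequality gives

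$$E_{P_1}e^{-\kappa_2y}<E_{P_2}e^{-\kappa_2y}=1.$$

So $\kappa_1>\kappa_2$, and Theorem 2 applies.

(b) If $y$ is concave, every $e^{-\lambda y}$ with $\lambda\ge0$ is convex, so added risk cannot raise $\kappa$. If $y$ is not concave, some two-point law $Q$ with mean $x$ has $E_Qy>y(x)$. Since $y$ takes both signs, there are a small $p>0$ and a two-point law $Q_0$ with

$$p\,y(x)+(1-p)E_{Q_0}y<0<p\,E_Qy+(1-p)E_{Q_0}y.$$

Put $P_1=p\delta_x+(1-p)Q_0$ and $P_2=pQ+(1-p)Q_0$. Then $P_2$ is riskier than $P_1$, and $\kappa_2>0=\kappa_1$. Theorem 2 gives $\varphi_2\to1$. ∎

**Proof of Theorem 3.** Fix $k$, and define $\Phi$ as in Step 4. Inequality (10) holds whenever a flower other than $k$ is visited. When $k$ is visited, $b(k)\ge L^{-4}$, so the next value of $1+\Phi$ has conditional mean at most $CL^4$. Consequently

$$\limsup_{t\to\infty}E\,b_t(k)^{-\lambda}\le\limsup_{t\to\infty}E[1+\Phi_t]\le CL^8.$$

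The same bound holds just after an observation, because $b^x(k)\ge b(k)e^{-|y(x)|}$.

By (5), a transition changes $\log b^x(k)$ by at most $C(h/b^x(k))^\lambda$ in absolute value. The long-run mean increment of $\log(b(i)/b(k))$ is therefore

$$\varphi_id_i-\varphi_kd_k+O(h^\lambda L^8).$$

This log-ratio is bounded by $CL$ in absolute value, so its long-run mean increment is zero. Thus $\varphi_id_i-\varphi_kd_k\to0$ for all $i$ and $k$. Together with $\sum_i\varphi_i=1$, this proves the theorem. ∎
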